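# No Learner with Rational Hypotheses Achieves Both Weak and Strong Identification of Probabilistic Automata

Claude

*Autonomous unpublished manuscript*

**Abstract:** Denis and Esposito proved that probabilistic finite automata (PFA) are identifiable in the limit with probability one, and that PFA with rational parameters can be identified exactly. We show that no single learner whose hypotheses are rational PFA has both properties. Over four letters, any such learner that is eventually exact on every rational PFA outputs automata of unbounded size, with probability one, on some target with three states. The learner need not be computable. The number three is optimal: the two properties are compatible when identification is required only for targets with at most two states. They are compatible for all targets if the hypotheses may have arbitrary real algebraic parameters, but no fixed number field suffices.

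**Topics:** grammatical inference, identification in the limit, probabilistic automata, invariant polygons, Sturmian words.

## 1 Introduction

A probabilistic finite automaton (PFA) describes a distribution on words by a finite graph, called its *support*, and by numerical parameters. A learner that receives independent words from an unknown PFA can have two goals. In *weak* identification, the support of its hypothesis eventually stops changing and the distribution converges to the target. In *strong* identification, the hypothesis also eventually computes the target exactly.

For deterministic automata, the support can be found first (1), and rational parameters can then be recovered by rounding (2). Denis and Esposito (3) treat general PFA. Their first algorithm weakly identifies every PFA. Their second algorithm modifies the first by rounding, and is used to show that PFA with rational parameters are strongly identifiable. Since a learner is not told whether its target is rational, one would like a single algorithm with both guarantees.

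We show that no such algorithm exists if the hypotheses are rational PFA, and we locate the obstruction.

- With real algebraic parameters in its hypotheses, one algorithm weakly identifies all PFA and strongly identifies all algebraic PFA (Theorem 1).
- With rational hypotheses, one algorithm strongly identifies all rational PFA and weakly identifies all PFA with at most two states (Theorem 2).
- Over at least four letters, a learner with rational hypotheses that strongly identifies all rational PFA uses unboundedly many states on some three-state target. The same holds with any real number field in place of $\mathbb Q$ (Theorem 4).

Several differences between rational and real parameters are known. A PFA whose word probabilities are rational may have no rational equivalent (4; 5). Minimizing a rational PFA may require irrational parameters (6). This comes from nonnegative matrix factorization, where a rational matrix can have nonnegative rank 5 over $\mathbb R$ and 6 over $\mathbb Q$ (7), although the two ranks agree when the real one is at most 3 (8). Three-state automata with *signed* weights may require arbitrarily large PFA (9).

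These facts do not rule out a learner, because isolated difficult targets can be tested for one at a time. We construct a family of three-state PFA, all having rational equivalents, in which the size of the smallest rational equivalent is unbounded *in every neighbourhood of every member* (Theorem 3).

The construction uses three earlier ideas. Two letters with conjugate irrational eigenvalues play the same role as in the example of (4; 5). Two other letters act by matrices whose fastest-growing products follow Sturmian words, as in the counterexamples to the finiteness conjecture for the joint spectral radius (10; 11; 12). The final step is a category argument, in the spirit of (13; 14). The main work is to place the Sturmian matrices exactly at rational points where an invariant polygon exists, and to make these points accumulate on one another. We prove everything we need about them.

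Section 3 gives the two learners and Section 4 the impossibility result.

## 2 Preliminaries

### 2.1 Automata and stochastic languages

Let $\Sigma$ be a finite alphabet. A *stochastic language* is a probability distribution on $\Sigma^*$. A *multiplicity automaton* (MA) with $k$ states consists of a row vector $\iota$, real $k\times k$ matrices $M_\sigma$ for $\sigma\in\Sigma$, and a column vector $\tau$. It computes $w\mapsto\iota M_w\tau$, where $M_w$ is the product of the matrices of the letters of $w$. Its *support* records $k$ and the positions of the nonzero parameters.

A *PFA* is an MA with nonnegative parameters such that every state lies on an accepting path, $\iota\mathbf 1=1$, and $\tau+\sum_\sigma M_\sigma\mathbf 1=\mathbf 1$. A PFA $H$ computes a stochastic language $P_H$.

For a subfield $F\subseteq\mathbb R$, let $\mathrm{PFA}[F]$ be the set of PFA with parameters in $F$. Let $\mathrm{size}_F(P)$ be the least number of states of an element of $\mathrm{PFA}[F]$ computing $P$, or $\infty$ if there is none. We write $\mathbb A$ for the field of real algebraic numbers.

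The *rank* of $P$ is the least number of states of an MA computing it. We use the following standard facts (4).

- A function computed by an MA over $F$ has a minimal MA over $F$.
- In a minimal MA, both the vectors $\iota M_w$ and the vectors $M_w\tau$ span the whole space. Two equivalent minimal MA differ by a change of basis.
- Two MA with at most $k$ states are equivalent if they agree on all words of length less than $2k$.

We also use the Tarski–Seidenberg theorem (15): the first-order theory of the ordered field $\mathbb R$ has effective quantifier elimination, and every nonempty semialgebraic set defined over $\mathbb A$ has a point with coordinates in $\mathbb A$.

### 2.2 Invariant cones

An *$F$-cone* is a convex cone in $\mathbb R^k$ generated by finitely many vectors of $F^k$. Equivalently, it is defined by finitely many weak homogeneous linear inequalities over $F$. A vector of $F^k$ in such a cone is a combination of the generators with nonnegative coefficients in $F$.

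A convex cone $K$ of row vectors is *admissible* for an MA if
$$\iota\in K,\qquad KM_\sigma\subseteq K\ \text{ for all }\sigma,\qquad z\tau\ge0\ \text{ for all }z\in K.$$
The next lemma is a form of the classical cone criterion (16; 4).

**Lemma 1.** *Let an MA over $F$ with $k$ states compute a stochastic language $P$.*

1. *If it has an admissible $F$-cone with $N$ generators, then $\mathrm{size}_F(P)\le N$.*
2. *Suppose that the vectors $M_w\tau$ span $\mathbb R^k$. Then no admissible cone contains a line. If $\mathrm{size}_F(P)=N<\infty$, there is an admissible $F$-cone with at most $2^N$ generators.*

*Proof.* 1. Let the generators be the rows of a matrix $Q$. Write $\iota=\iota'Q$, $QM_\sigma=M'_\sigma Q$ and $\tau'=Q\tau$, with nonnegative entries in $F$. The MA $(\iota',M',\tau')$ computes $P$. Delete the states that lie on no accepting path. Since $P$ is summable, $\sum_n(\sum_\sigma M'_\sigma)^n$ now converges. The vector $m=(I-\sum_\sigma M'_\sigma)^{-1}\tau'$ therefore has positive entries in $F$. The parameters $\iota'_im_i$, $M'_\sigma(i,j)m_j/m_i$ and $\tau'_i/m_i$ define a PFA for $P$.

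2. If $z$ and $-z$ belong to an admissible cone, then $zM_w\tau=0$ for all $w$, so $z=0$.

Let $(\iota',M',\tau')$ be an $N$-state PFA over $F$ for $P$. Consider the vectors $y\in\mathbb R^N$ for which some $z$ satisfies $yM'_w\tau'=zM_w\tau$ for all $w$. They form a subspace $L$ defined over $F$, and $y\mapsto z$ is a linear map on $L$ defined over $F$. The image of $L\cap\mathbb R_{\ge0}^N$ is an admissible $F$-cone. An extreme ray of $L\cap\mathbb R_{\ge0}^N$ is determined by its set of zero coordinates, so there are at most $2^N$ of them. □

### 2.3 Weak and strong identification

A *learner over $F$* maps each finite sequence of words to an element of $\mathrm{PFA}[F]$. It may be randomized, and it need not be computable. Let $H_n$ be its output on the first $n$ terms of an infinite sequence drawn independently from a target $P$.

**Definition 1** (following (3)). The learner *weakly identifies* $P$ if, with probability one, the support of $H_n$ is eventually constant and $P_{H_n}\to P$. It *strongly identifies* $P$ if, in addition, with probability one $P_{H_n}=P$ for all large $n$.

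For stochastic languages, convergence on each word is equivalent to convergence in total variation, so either meaning may be used.

## 3 Two cases in which one learner suffices

### 3.1 Algebraic hypotheses

In this section $F$ is $\mathbb Q$ or $\mathbb A$. Let $E$ be a set of PFA with a fixed number of states, semialgebraic over $\mathbb Q$, and let $G$ be a support. Call $(E,G)$ *good for $F$* if, for every $H\in E$, the language $P_H$ is computed by a PFA with support $G$, and this PFA can be chosen over $F$ whenever $\mathrm{size}_F(P_H)<\infty$.

The following lemma is an instance of identification by enumeration.

**Lemma 2.** *Given a computable sequence of good pairs $(E_j,G_j)$, there is a computable learner over $F$ that weakly identifies $P_H$ for every $H\in\bigcup_jE_j$. The identification is strong whenever $\mathrm{size}_F(P_H)<\infty$.*

*Proof.* Each $E_j$ is a finite union of bounded sets defined by polynomial equations and strict inequalities $g>0$. Replace these inequalities by $g\ge1/m$, for $m=1,2,\dots$, and renumber. We may thus assume that every $E_j$ is compact.

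Fix an effective enumeration of $\Sigma^*$. A PFA *fits* a sample of size $n$ if its probability for each of the first $n$ words differs from the empirical frequency by less than $n^{-1/3}$. By Hoeffding's inequality, an automaton for the target fails to fit with probability at most $2n\exp(-2n^{1/3})$. By the Borel–Cantelli lemma, it almost surely fits for all large $n$. We work on this event.

The learner finds the least $j\le n$ such that some member of $E_j$ fits. This is decidable. It then outputs the first fitting automaton with support $G_j$ in a fixed enumeration of $\mathrm{PFA}[F]$. One exists, because fitting is an open condition and rational PFA are dense among the PFA with a given support. If there is no such $j$, it outputs a default automaton.

Let $j^*$ be the least index such that a member of $E_{j^*}$ computes the target $P$. If an earlier $E_j$ had fitting members for infinitely many $n$, a limit point of these members would compute $P$. Hence $j=j^*$ eventually. The support is then constant, and the hypotheses converge to $P$ because they fit.

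If $\mathrm{size}_F(P)<\infty$, the enumeration contains an automaton with support $G_{j^*}$ that computes $P$. The first such automaton eventually always fits, and each of its finitely many predecessors with that support eventually stops fitting. □

**Theorem 1.** *There is a computable learner over $\mathbb A$ that weakly identifies the language of every PFA and strongly identifies the language of every element of $\mathrm{PFA}[\mathbb A]$.*

*Proof.* For each support $G$, let $E_G$ be the set of all PFA with that support. Let $H\in E_G$, and suppose that $P_H$ takes algebraic values. The members of $E_G$ equivalent to $H$ form a nonempty semialgebraic set over $\mathbb A$, which has an algebraic point. So the pairs $(E_G,G)$ are good, and Lemma 2 applies. □

### 3.2 Rational hypotheses and targets with two states

**Lemma 3.** *Let $P$ have rank two and $\mathrm{size}_{\mathbb Q}(P)<\infty$. Then $\mathrm{size}_{\mathbb Q}(P)=2$. Moreover, if $H$ has the largest number of nonzero parameters among the two-state PFA for $P$, then some rational PFA for $P$ has the same support as $H$.*

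*Proof.* Apply Lemma 1 to a minimal rational MA for $P$. A finitely generated cone in the plane that contains no line needs at most two of its generators. So $P$ has a rational two-state PFA $(\iota,M,\tau)$, which we use as a coordinate system.

1. Every two-state PFA for $P$ has the form $(\iota Q^{-1},QM_\sigma Q^{-1},Q\tau)$. Each state generates total mass one, so the rows of $Q$ are $(1-l,l)$ and $(1-r,r)$. After exchanging states, $l<r$.

   Let $K(l,r)$ be the cone generated by these rows. A pair $l<r$ gives a PFA exactly when $K(l,r)$ is admissible, and we then call the pair admissible. The pair $(0,1)$ is admissible. Up to a positive factor, each parameter is a rational polynomial which depends on $l$ alone, depends on $r$ alone, or has degree at most one in each variable.

2. Let $(l,r)$ be admissible. We claim that if $l\ne0$, then the admissible pairs in any neighbourhood of $(l,r)$ have infinitely many first coordinates. The same holds for second coordinates if $r\ne1$.

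   Put $K=K(l,r)$ and $K'=K+K(0,1)$. The cone $K'$ is admissible. For $\delta>0$, so is
   $$K_\delta=\{y:\ y-z\in K'\text{ and }(1+\delta)z-y\in K'\text{ for some }z\in K\},$$
   since it is invariant and lies between $K$ and $K'$. Choose coordinates in which $K'$ is the nonnegative quadrant. If $K$ has slopes $[s,s']\subseteq[0,\infty]$, then $K_\delta$ has slopes $[s/(1+\delta),(1+\delta)s']$. Thus $K_\delta$ tends to $K$ as $\delta\to0$, and each boundary ray of $K$ interior to $K'$ moves with $\delta$.

   This proves the claim for $l>0$ and for $r<1$. For $l<0$ and for $r>1$, apply the same argument to the dual cones. They are admissible for the transposed automaton, and duality reverses inclusions.

3. Let $(l,r)$ represent $H$. Let $\mathcal Z$ be the set of nonzero polynomials from step 1 that vanish at $(l,r)$. By the maximality of $H$, they vanish at all nearby admissible pairs. It suffices to find rational common zeros of $\mathcal Z$ arbitrarily close to $(l,r)$.

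   If $l$ and $r$ are rational, we are done. Suppose that $l$ is irrational, the other case being symmetric.

   Suppose first that $\mathcal Z$ contains a polynomial $g(l)r+h(l)$ with $g,h$ affine. Then $g(l)\ne0$, since otherwise $g$ and $h$ would both vanish at an irrational number and hence identically. All nearby admissible pairs lie on the graph of $-h/g$. By step 2, each member of $\mathcal Z$ vanishes at infinitely many points of this graph, and therefore on the whole graph. Rational points are dense in it.

   Otherwise every member of $\mathcal Z$ is univariate. By step 2, none involves a coordinate whose value is irrational. We may replace those coordinates by nearby rationals. □

**Theorem 2.** *There is a computable learner over $\mathbb Q$ that strongly identifies the language of every element of $\mathrm{PFA}[\mathbb Q]$ and weakly identifies the language of every PFA with at most two states.*

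*Proof.* Apply Lemma 2 to the following pairs.

- For each rational PFA $H$, take $\{H\}$ with the support of $H$.
- For each one-state support $G$, take $(E_G,G)$. This pair is good because the parameters are $P(\varepsilon)$ and $P(\sigma)/P(\varepsilon)$. These pairs cover all stochastic languages of rank one.
- For each two-state support $G$, take the set of two-state PFA $H$ of rank two for which $G$ has the most nonzero parameters among the supports of two-state PFA equivalent to $H$, and is one of those supports. This set is effectively semialgebraic, and the pair is good by Lemma 3. □

## 4 Rational hypotheses do not suffice for targets with three states

We first construct pairs of $2\times2$ matrices that preserve a polygon around the origin, but only polygons with many sides. We then build a three-state automaton whose rational equivalents all yield such a polygon.

### 4.1 Critical pairs of matrices

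For row vectors with two positive coordinates, write $z\prec z'$ if $z$ has smaller slope than $z'$. Let $\rho$ denote the spectral radius. Let $\Omega\subset\mathbb R^8$ be the open set of pairs $(A,B)$ of $2\times2$ matrices such that:

- all entries lie in $(1/12,1)$;
- $\det A,\det B>0$ and $\rho(A),\rho(B)<1$;
- each row of $A$ has smaller slope than each row of $B$;
- $\det(AB-BA)<0$.

Right multiplication by $A$ or by $B$ preserves $\prec$, and $zA\prec z'B$ for all positive $z,z'$. Let $\mu$ be the morphism on $\{a,b\}^*$ with $\mu(a)=A$ and $\mu(b)=B$.

A *standard pair* of words is obtained from $(a,b)$ by repeating the operations $(u,v)\mapsto(v,u)$ and $(u,v)\mapsto(u,uv)$. Up to order, these are the standard pairs of Sturmian theory (17). Two properties follow by induction.

- **(S1)** There is a word $m$ such that $\{uv,vu\}=\{mab,mba\}$.
- **(S2)** The map $(A,B)\mapsto(\mu(u),\mu(v))$ is a homeomorphism of $GL_2(\mathbb R)^2$ that restricts to a bijection of $GL_2(\mathbb Q)^2$.

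**Definition 2.** Let $(A,B)\in\Omega$, let $(u,v)$ be standard, and put $U=\mu(u)$ and $V=\mu(v)$. The pair $(A,B)$ is *critical for $(u,v)$* if $\rho(UV)=1$ and one of the numbers
$$\alpha=\lim_n\operatorname{tr}\big((UV)^nU\big),\qquad \beta=\lim_n\operatorname{tr}\big((VU)^nV\big)$$
equals 1. We then say that it is critical *of length* $|uv|$. Let $X$ be the set of critical pairs with rational entries.

The limits exist by Perron's theorem.

**Example.** Take
$$A=\frac5{36}\begin{pmatrix}4&1\\7&4\end{pmatrix},\qquad B=\frac4{45}\begin{pmatrix}4&7\\1&4\end{pmatrix}.$$
Both integer matrices have determinant 9 and spectral radius $4+\sqrt7<7$. Moreover,
$$AB=\frac1{81}\begin{pmatrix}17&32\\32&65\end{pmatrix},\qquad BA=\frac1{81}\begin{pmatrix}65&32\\32&17\end{pmatrix}.$$
Hence $(A,B)\in\Omega$. The symmetric matrix $AB$ fixes $(1,2)$, so $\rho(AB)=1$, and $\alpha=\frac15(1,2)A(1,2)^{\mathsf T}=1$. The pair is critical for $(a,b)$, so $X\ne\emptyset$.

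**Proposition 1.** *Let $(A,B)\in X$ be critical of length $q$.*

1. *There is a convex polygon $R$ with rational vertices such that $RA\subseteq R$, $RB\subseteq R$ and $[-1,1]^2\subseteq R\subseteq[-12,12]^2$.*
2. *Every convex polygon that has $0$ in its interior and is mapped into itself by $A$ and $B$ has at least $q/2$ sides.*

*Proof.* Definition 2 is symmetric in $u$ and $v$, so we may assume $uv=mba$ and $vu=mab$. Put
$$W=\mu(m),\qquad S=UV=WBA,\qquad T=VU=WAB.$$
Both $S$ and $T$ have eigenvalues $1$ and $\kappa=\det S\in(0,1)$.

**Step 1: $\alpha\beta<1$.** Choose a positive rational row vector $x$ and a positive column vector $\ell$ with $xS=x$, $S\ell=\ell$ and $x\ell=1$. Put $y=xU$ and $\ell'=V\ell$. Then $yT=y$, $T\ell'=\ell'$ and $y\ell'=1$. Consequently
$$S=\kappa I+(1-\kappa)\ell x,\qquad T=\kappa I+(1-\kappa)\ell'y,\qquad \alpha=y\ell,\qquad\beta=x\ell'.\tag{E1}$$
The matrix $\ell x-\ell'y$ has trace zero, and its square has trace $2-2\alpha\beta$. Its determinant is therefore $\alpha\beta-1$. Hence
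$$(1-\kappa)^2(\alpha\beta-1)=\det(S-T)=\det W\cdot\det(BA-AB)<0.$$
So one of $\alpha,\beta$ equals 1 and the other lies in $(0,1)$. Also $x=(xWB)A\prec(yWA)B=y$.

**Step 2: ordering the periodic orbit.** Write $uv=c_0\cdots c_{q-1}$, with indices modulo $q$. For $0\le j<q$, define
$$x_j=x\,\mu(c_0\cdots c_{j-1}),\qquad \ell_j=\mu(c_j\cdots c_{q-1})\,\ell.$$
Then $x_{j+1}=x_j\mu(c_j)$, $\ell_j=\mu(c_j)\ell_{j+1}$ and $x_j\ell_j=1$ for every $j$ modulo $q$.

Let $h=|u|$, so that $x_h=y$ and $\ell_h=\ell'$. The cyclic word read from position $h$ is $vu$, whose first $q-2$ letters agree with those of $uv$. For $0\le j\le q-2$, the pair $(x_j,x_{j+h})$ is thus the image of $(x,y)$ under $\mu(c_0\cdots c_{j-1})$. This gives
$$x_j\prec x_{j+h},\qquad x_{j+h}\ell_j=\alpha,\qquad x_j\ell_{j+h}=\beta\qquad(0\le j\le q-2).$$
Slopes cannot increase all the way around a cycle. Every cycle of the permutation $j\mapsto j+h$ must therefore contain $q-1$, so there is only one cycle.

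For $1\le i\le q$, put $z_i=x_{ih-1}$ and $\lambda_i=\ell_{ih-1}$. Then $z_1\prec\dots\prec z_q$ is the whole orbit, $z_i\lambda_i=1$, and
$$z_{i+1}\lambda_i=\alpha,\qquad z_i\lambda_{i+1}=\beta\qquad(1\le i<q).\tag{E2}$$

Along the orbit, the same letter is applied to $z_i$ and $z_{i+1}$, except at the index $p$ with $(z_p,z_{p+1})=(xW,yW)$. There the letters are $b$ and $a$ respectively. So $b$ is applied to $z_1,\dots,z_p$ and $a$ to the remaining vectors. Both matrices preserve the order, and images under $A$ precede images under $B$. With $r=q-p$, it follows that
$$z_iA=z_{i-p}\quad(p<i\le q),\qquad z_iB=z_{i+r}\quad(1\le i\le p).$$

**Step 3: a strictly convex chain.** Extend $(z_i)$ to all $i\in\mathbb Z$ by requiring
$$z_iA=z_{i-p}\quad(i\le q),\qquad z_iB=z_{i+r}\quad(i\ge1).\tag{E3}$$
For $i\ge q$, the pair $(z_i,z_{i+1})$ is the image under $B$ of the pair at $i-r$. For $i\le0$, it is the image under $A$ of the pair at $i+p$. By induction, $z_i\prec z_{i+1}$ for every $i$. We can therefore write
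$$z_i=s_iz_{i-1}+t_iz_{i+1},\qquad s_i,t_i>0.$$
We claim that
$$s_i+t_i>1\qquad\text{for every }i\in\mathbb Z.\tag{E4}$$

We have $z_q=xWB$, $z_{q+1}=yWB$, $z_0=xWA$ and $z_1=yWA$. Hence
$$z_qA=x,\qquad z_{q+1}A=yS,\qquad z_1B=y,\qquad z_0B=xT.\tag{E5}$$
Since $\lambda_q=A\ell$ and $\lambda_1=B\ell'$, we obtain $z_{q+1}\lambda_q=\alpha$ and $z_0\lambda_1=\beta$. Together with (E2), this gives
$$1=z_i\lambda_i=s_i\beta+t_i\alpha<s_i+t_i\qquad(1\le i\le q).$$
For $i>q$, the triple centred at $z_i$ is the image under $B$ of the triple centred at $z_{i-r}$. For $i<1$, it is the image under $A$ of the triple centred at $z_{i+p}$. Linear maps preserve the coefficients, so (E4) follows by induction.

**Step 4: the invariant polygon.** Let $\Gamma$ be the convex hull of $0$ and all the $z_i$. We show that $\Gamma A\subseteq\Gamma$. By (E3), only the points $z_iA$ with $i>q$ need checking. They satisfy $x\prec z_iA\prec y$.

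Let $\nu$ be the column vector with $x\nu=y\nu=1$, and put $g_i=z_iA\nu$ for $i\ge q$. These numbers are positive. By (E1) and (E5),
$$g_q=1,\qquad g_{q+1}=\kappa+(1-\kappa)\alpha\le1.$$
If $i>q$ and $g_i\le g_{i-1}$, then (E4) gives
$$t_ig_{i+1}=g_i-s_ig_{i-1}\le(1-s_i)g_i\le t_ig_i.$$
So all $g_i$ are at most 1, and $z_iA$ lies in the triangle with vertices $0,x,y$. This triangle is contained in $\Gamma$.

The argument for $B$ runs through the indices in the opposite direction. For $i<1$ we have $x\prec z_iB\prec y$, and the induction starts from $z_1B\nu=1$ and $z_0B\nu=\kappa+(1-\kappa)\beta\le1$. Thus $\Gamma B\subseteq\Gamma$.

Now let
$$R=\{z:\ |z|\le z'\text{ for some }z'\in\Gamma\},$$
where absolute values and inequalities are coordinatewise. Since $A$ and $B$ are nonnegative, they preserve $R$. Since $\rho(A),\rho(B)<1$, we have $z_i\to0$ as $|i|\to\infty$, so $z_i\le z_1$ for all but finitely many $i$. Hence $R$ is the convex hull of finitely many rational vectors $z_i$ and their reflections in the coordinate axes and the origin.

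Rescale $R$ so that the largest coordinate of any of its points is 12. It then contains $(12,0)$ or $(0,12)$. The image of this point under $A$ has both coordinates greater than 1, so $[-1,1]^2\subseteq R$. This proves part 1.

**Step 5: the number of sides.** Let $R'$ be a polygon as in part 2. Its gauge $z\mapsto\inf\{t>0:z\in tR'\}$ does not increase under $A$ or $B$. It is therefore constant on the periodic orbit $z_1,\dots,z_q$. After rescaling $R'$, all these points lie on its boundary.

Each ray from the origin meets the boundary once. A side containing three of the points would thus contain three consecutive ones. This would give $s_i+t_i=1$ for some $i$, contrary to (E4). So there are at least $q/2$ sides. □

The equations that define criticality have high degree in the entries of $A$ and $B$. Property (S2) lets us solve them over $\mathbb Q$ by working with $U$ and $V$ instead.

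**Proposition 2.** *Every element of $X$ is a limit of elements of $X$ that are critical of lengths tending to infinity.*

*Proof.* Let $(A,B)\in X$ be critical for $(u,v)$. Exchanging the two words if necessary, assume $\alpha=1$. Put $S=UV$, $\kappa=\det S$ and $\Pi=\lim_nS^n$. Then $S^n=\Pi+O(\kappa^n)$.

The matrix $\Pi U$ is positive and has rank one and trace $\alpha=1$. It therefore has spectral radius 1 and equals its own Perron projection. Also $\operatorname{tr}(\Pi US)=1$, because $S\Pi=\Pi$.

A real matrix with distinct real eigenvalues is a limit of rational matrices with rational eigenvalues, as one sees by approximating its eigenvalues and an eigenbasis. This applies to the positive matrix $S^nU$. Since $S$ is rational and invertible, we can choose a rational matrix $\widetilde U_n=U+O(\kappa^n)$ such that
$$Z_n=S^n\widetilde U_n=\Pi U+O(\kappa^n)$$
has rational eigenvalues. For large $n$ the matrix $Z_n$ is positive, and its Perron root $\rho_n$ and Perron projection $\Pi_n$ are rational. A simple eigenvalue and its projection depend smoothly on the matrix, so
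$$\rho_n=1+O(\kappa^n),\qquad \gamma_n:=\operatorname{tr}(\Pi_nS)=1+O(\kappa^n).$$

Define the rational matrices
$$U_n=\frac{\gamma_n^{\,n}}{\rho_n}\,\widetilde U_n,\qquad V_n=\frac1{\gamma_n}\,U_n^{-1}S.$$
Since $\gamma_n^{\,n}\to1$, we have $(U_n,V_n)\to(U,V)$. By (S2), there are rational pairs $(A_n,B_n)\to(A,B)$ whose morphisms $\mu_n$ send $u$ to $U_n$ and $v$ to $V_n$. They lie in $\Omega$ for large $n$.

The pair $(u',v')=(uv,(uv)^{n-1}u)$ is standard, and
$$\mu_n(u')=S/\gamma_n,\qquad \mu_n(u'v')=Z_n/\rho_n.$$
The second matrix has spectral radius 1, and the corresponding value of $\alpha$ is $\operatorname{tr}(\Pi_nS)/\gamma_n=1$. Thus $(A_n,B_n)$ is critical of length $n|uv|+|u|$. □

### 4.2 Three-state automata with large rational equivalents

Let $F\subset\mathbb R$ be a field containing a positive element $\Delta$ that is not a square in $F$. Every real number field has this property, since it contains the square roots of only finitely many primes.

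Choose $e,e'\in\mathbb Q$ such that $\xi=e+e'\sqrt\Delta$ and $\bar\xi=e-e'\sqrt\Delta$ satisfy
$$0<\bar\xi<1/12,\qquad \xi>12.$$
For $F=\mathbb Q$, one may take $7\pm4\sqrt3$. Define the following matrices over $F$:
$$C=\eta\begin{pmatrix}0&-\xi\bar\xi\\1&\xi+\bar\xi\end{pmatrix},\qquad D=\eta(\xi+\bar\xi)I-C.$$
Here $\eta>0$ is rational and small enough that all entries have absolute value at most $1/24$. The vectors $(1,\xi)$ and $(1,\bar\xi)$ are left eigenvectors of both matrices. Their eigenvalues are $\eta\xi,\eta\bar\xi$ for $C$, and $\eta\bar\xi,\eta\xi$ for $D$.

**Lemma 4.** *The only $F$-cones in $\mathbb R^2$ mapped into themselves by $C$ and $D$ are $\{0\}$ and $\mathbb R^2$.*

*Proof.* The product $DC$ is a positive multiple of $I$, so $C$ maps an invariant cone onto itself. The boundary of any other $F$-cone consists of one or two rays spanned by vectors of $F^2$. The matrix $C$ would permute these rays, so $C^2$ would have an eigenvector in $F^2$. But the eigenvectors of $C^2$ have slopes $\xi,\bar\xi\notin F$. □

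Let $\Sigma=\{a,b,c,d\}$. For $\theta=(A,B)\in\Omega$, extend $\mu$ by $\mu(c)=C$ and $\mu(d)=D$, and define
$$P_\theta(w)=\frac{10^{-|w|}}{Z(\theta)}\Big(12+(1,1)\,\mu(w)\,(1,0)^{\mathsf T}\Big),$$
where $Z(\theta)$ makes the total mass equal to one.

To check that this is a stochastic language, consider the plane cone generated by $(1,\xi)$ and $(1,\bar\xi)$. It contains $(1,1)$ and is preserved by $C$ and $D$. It is also preserved by $A$ and $B$, whose rows have slopes in $(1/12,12)$. The expression in parentheses therefore lies between $12$ and $12+2^{|w|}$. The sum defining $Z(\theta)$ converges uniformly on $\Omega$, so each $P_\theta(w)$ is continuous in $\theta$.

**Theorem 3.** *Let $F\subset\mathbb R$ be a field containing a positive nonsquare, and let $P_\theta$ be as above.*

1. *For every $\theta\in\Omega$, $\mathrm{size}_{\mathbb R}(P_\theta)\le3$.*
2. *If $\theta\in X$ is critical of length $q$, then $\log_2(q/2)\le\mathrm{size}_F(P_\theta)<\infty$.*
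3. *For every $N$, the set $X_N=\{\theta\in X:\mathrm{size}_F(P_\theta)>N\}$ is dense in $X$.*

*Proof.* The language $P_\theta$ is computed by the MA
$$\iota=(1,1,1),\qquad M_\sigma=\frac1{10}\begin{pmatrix}1&0\\0&\mu(\sigma)\end{pmatrix},\qquad \tau=\frac{(12,1,0)^{\mathsf T}}{Z(\theta)}.$$
The cone generated by $(1,0,0)$, $(0,1,\xi)$ and $(0,1,\bar\xi)$ is admissible. Lemma 1 gives part 1.

Let $\theta\in X$. Then $Z(\theta)=\iota(I-\sum_\sigma M_\sigma)^{-1}(12,1,0)^{\mathsf T}$ belongs to $F$, so the MA is over $F$. Take the polygon $R$ of Proposition 1. The matrices $C$ and $D$ map $[-12,12]^2$ into $[-1,1]^2$, so all four letters preserve $R$. Also $(1,1)\in R$, and the first coordinate is at least $-12$ on $R$. The cone generated by $\{1\}\times R$ is therefore an admissible $F$-cone, and $\mathrm{size}_F(P_\theta)$ is finite.

Let $N=\mathrm{size}_F(P_\theta)$. The vectors $M_w\tau$ span $\mathbb R^3$. Indeed, $C^n\to0$ puts $(1,0,0)^{\mathsf T}$ in their span, and $(1,0)^{\mathsf T}$ and $A(1,0)^{\mathsf T}$ are independent. By Lemma 1, there is an admissible $F$-cone $K$ with at most $2^N$ generators that contains no line.

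Write the points of $K$ as $(t,z)\in\mathbb R\times\mathbb R^2$. Applying $10^nM_c^n$ and letting $n\to\infty$ shows that $(t,0)\in K$ whenever $(t,z)\in K$. Hence $t\ge0$ on $K$, and $(1,0)\in K$.

The set $\{z:(0,z)\in K\}$ is an $F$-cone preserved by $C$ and $D$. It contains no line, so it is $\{0\}$ by Lemma 4. It follows that
$$R'=\{z:(1,z)\in K\}$$
is the convex hull of at most $2^N$ points of $F^2$. It contains $0$ and $(1,1)$, and all four letters preserve it.

By Lemma 4 again, the cone generated by $R'$ is the whole plane. So $0$ is interior to $R'$, and Proposition 1 gives $2^N\ge q/2$. This proves part 2. Part 3 follows from part 2 and Proposition 2. □

### 4.3 Strong identification excludes weak identification

**Theorem 4.** *Let $|\Sigma|\ge4$, and let $F\subset\mathbb R$ be a field containing a positive nonsquare, for example $\mathbb Q$ or any real number field. Suppose that a learner over $F$ strongly identifies the language of every element of $\mathrm{PFA}[F]$. Then there is a target computed by a PFA with at most three states on which, with probability one, the number of states of the hypotheses is unbounded. In particular, this target is not weakly identified.*

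*Proof.* We use four letters and give probability zero to words containing any others. Let $Y$ be the closure of $X$ in $\Omega$. It is a nonempty locally compact metric space. Write $|H|$ for the number of states of $H$, and $\Pr_\theta$ for probability when the target is $P_\theta$. For $N\ge1$, put
$$O_N=\big\{\theta\in Y:\ \Pr\nolimits_\theta(|H_n|>N)>1-2^{-N}\text{ for some }n\ge N\big\}.$$

For fixed $n$,
$$\Pr\nolimits_\theta(|H_n|>N)=\sum_{w_1,\dots,w_n}\pi(w_1,\dots,w_n)\prod_{i=1}^nP_\theta(w_i),$$
where $\pi(w_1,\dots,w_n)$ is the probability that the learner outputs more than $N$ states on that sample. This is a sum of nonnegative continuous functions of $\theta$, so it is lower semicontinuous. Hence $O_N$ is open in $Y$.

If $\theta\in X_N$, then $N<\mathrm{size}_F(P_\theta)<\infty$. The learner strongly identifies $P_\theta$, and every exact hypothesis has more than $N$ states. So $\Pr_\theta(|H_n|>N)\to1$, and $X_N\subseteq O_N$. By Theorem 3, $O_N$ is dense in $Y$.

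Baire's theorem gives a point $\theta\in\bigcap_NO_N$. For each $N$, choose $n_N$ with $\Pr_\theta(|H_{n_N}|\le N)<2^{-N}$. By the Borel–Cantelli lemma, with probability one $|H_{n_N}|>N$ for all large $N$. The target $P_\theta$ has a PFA with at most three states by Theorem 3. □

**Corollary 1.** *Theorem 4 holds over every alphabet with at least two letters, with nine states in place of three.*

*Proof.* Encode $a,b,c,d$ by $00,01,10,11$, and let $P'_\theta$ be the image of $P_\theta$. An automaton for $P_\theta$ gives one for $P'_\theta$ by adding, for each state, two states that remember the first bit of a code word. Conversely, multiplying matrices in pairs turns an automaton for $P'_\theta$ into a nonnegative MA for $P_\theta$. After normalization by Lemma 1,
$$\mathrm{size}_F(P_\theta)\le\mathrm{size}_F(P'_\theta)\le3\,\mathrm{size}_F(P_\theta),$$
and likewise over $\mathbb R$. The proof of Theorem 4 now applies to the family $P'_\theta$. □

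## 5 Conclusion

The two identification theorems of (3) cannot be realized by one learner that outputs rational PFA. Exactness on all rational targets forces such a learner to use arbitrarily large automata on some fixed small target, whatever its running time and rounding rule. Over four or more letters, the conflict begins at exactly three states. Allowing real algebraic parameters removes it, while restricting them to a fixed number field does not.

Two questions remain. Over two or three letters, our results place the threshold between three and nine states. We have also not treated proper subfields of $\mathbb A$ in which every positive element is a square, such as the real constructible numbers.
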